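\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem}
\usepackage[authoryear,round]{natbib}

\newcommand{\dd}{\bm{d}}
\newcommand{\s}{\bm{s}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ar}{\mathrm{AR}}
\newcommand{\tied}{\mathrm{tied}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rk}{rk}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

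\title{On the Existence of a Loss Function\\ for Autoregressive Moment Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An autoregressive model can be trained by contrasting its own samples with the data, without differentiating through the sampler. \citet{blondel2026} showed that this moment matching direction is not a gradient when every logit is a free parameter. They also argued that its variance is high. Which models escape these two defects once weights are tied? For models that use each parameter at most once per sequence, we show that the two defects are equivalent. The direction is a gradient if and only if its covariance never exceeds that of teacher forcing, and this happens if and only if the model generates a matroid basis by Kruskal's algorithm with Gumbel noise. The loss is then convex, nonnegative and bounded by the negative log-likelihood. We then turn to language models with a trainable logit bias. Under a mild nondegeneracy condition, a loss exists for all prompts and lengths exactly when the model is a generalized P\'olya urn. For bigram models in the long-sequence limit, it exists exactly when the chain is reversible. In all three settings, a loss that exists is automatically convex.
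\end{abstract}

\section{Introduction}

Autoregressive (AR) models are usually trained by \textbf{teacher forcing}, which only evaluates them on ground-truth prefixes. \citet{blondel2026} studied a sequence-level alternative, the \textbf{moment matching direction}. It compares the features of a sequence sampled from the model with those of the ground truth, as the likelihood gradient of an energy-based model does.

They identified two defects. The direction is \textbf{not the gradient of any loss} (their Proposition~5), and its Monte Carlo estimate has \textbf{high variance}. The first statement is proved in the tabular setting, where each prefix has its own parameters. It need not survive weight tying, since a vector field that is not a gradient can induce one on a subspace. The second statement is informal, and the two appear unrelated.

For which AR models is moment matching a gradient, and for which is it no noisier than teacher forcing? Our contributions are as follows.
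\begin{itemize}[itemsep=6pt]
\item After setting up the models (Section~\ref{sec:background}), we answer both questions for all \textbf{read-once} models, with arbitrary masks and arbitrary base logits (Section~\ref{sec:readonce}). The two answers coincide: the model must be a Gumbel-perturbed \textbf{Kruskal algorithm} on a matroid. Exactness of greedy decoding is not enough.

\item We identify the loss of these models. It uses one Gumbel variable \textbf{per parameter}, where the unbounded sampling loss of \citet{blondel2026} uses one per logit (Section~\ref{sec:loss}).

\item For language models with a trainable \textbf{logit bias}, we show that the only nondegenerate models with a loss are unigram models with \textbf{frequency penalties or bonuses} (Section~\ref{sec:urn}).

\item For bigram models, we show that a loss exists in the long-sequence limit if and only if the chain is \textbf{reversible} (Section~\ref{sec:bigram}).
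\end{itemize}

\paragraph{Notation.}
The vocabulary is $\cV\coloneqq\{1,\dots,V\}$ and generated sequences have length $T$. We write concatenation by juxtaposition, and $a^n$ for the token $a$ repeated $n$ times. The standard basis vectors of $\RR^V$ are $e_a$, and $\phi(\y)\coloneqq\sum_t e_{y_t}$ is the vector of token counts. Sequences without repetition are sometimes treated as sets. We write $S+a$ and $S-a$ for adding and removing an element, and $\preceq$ for the positive semidefinite order. Gumbel variables have scale one and are shifted to have mean zero.

\section{Background}
\label{sec:background}

In this section, we describe the models we study and recall some facts about matroids.

\subsection{Autoregressive models with tied weights}

We consider logits of the form
\begin{equation}
q_{\w}(\s,a)\coloneqq b(\s,a)+w_a,\qquad \w\in\RR^V,
\label{eq:model}
\end{equation}
where the \textbf{base logits} $b(\s,a)\in\RR\cup\{-\infty\}$ are fixed and may depend on the prefix $\s$ in any way. A token $a$ is \textbf{allowed} at $\s$ if $b(\s,a)>-\infty$. At least one token is allowed at each reachable prefix of length less than $T$. We set
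\[
\pi_{\w}(a|\s)\propto\exp q_{\w}(\s,a),\qquad
p_{\w}(\y)\coloneqq\prod_{t=1}^T\pi_{\w}(y_t|\y_{<t}).
\]
The support $\cY$ of $p_{\w}$ does not depend on $\w$. The prompt is fixed and omitted until Section~\ref{sec:lm}. The vector $\w$ may be the output of a network applied to it.

\paragraph{Other tying patterns.}
Suppose that $q_{\w}(\s,a)=b(\s,a)+w_{\kappa(\s,a)}$, where distinct tokens at the same prefix have distinct indices $\kappa(\s,a)$. Renaming each emitted token by its index gives a model of the form \eqref{eq:model} over a larger vocabulary. The tabular setting is the case $\kappa(\s,a)=(\s,a)$.

\paragraph{Two update directions.}
The teacher forcing loss is $L^\ar_{\w}(\y)\coloneqq-\log p_{\w}(\y)$. Its negative gradient is
\[
g_{\w}(\y)=\sum_{t=1}^T\big(e_{y_t}-\pi_{\w}(\cdot|\y_{<t})\big).
\]
For the model \eqref{eq:model}, the moment matching direction of \citet{blondel2026} is
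\[
\dd_{\w}(\y)=\mu(\w)-\phi(\y),\qquad \mu(\w)\coloneqq\EE_{Y\sim p_{\w}}[\phi(Y)].
\]

\paragraph{Three matrices.}
With $Y\sim p_{\w}$, we define
\[
C(\w)\coloneqq\Cov(\phi(Y)),\qquad
J(\w)\coloneqq\partial\mu(\w)=\Cov(\phi(Y),g_{\w}(Y)),\qquad
F(\w)\coloneqq\Cov(g_{\w}(Y)).
\]
For any fixed $\y$, the matrix $C$ is the covariance of the one-sample estimate $\phi(Y)-\phi(\y)$ of $\dd_{\w}(\y)$. The Fisher matrix $F$ is the covariance of the teacher forcing gradient when the data follow the model. The map $\w\mapsto\dd_{\w}(\y)$ is a gradient if and only if $J(\w)$ is symmetric for all $\w$. For an energy-based model with score $\langle\w,\phi(\y)\rangle$, the three matrices are equal.

\subsection{Matroids}

A matroid $M$ on $\cV$ is a nonempty family of sets, called \textbf{bases}, with the exchange property: if $B,B'$ are bases and $i\in B\setminus B'$, then $B-i+j$ is a basis for some $j\in B'\setminus B$. The subsets of size $T$ and the spanning trees of a connected graph are examples. We use the following standard facts \citep{oxley2011}.

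\paragraph{Rank and components.}
The rank $\rk(S)$ is the largest size of the intersection of $S$ with a basis. The closure $\cl(S)$ consists of the elements whose addition does not increase the rank. A flat is a set equal to its closure. A hyperplane is a flat of rank $\rk(\cV)-1$, and its complement is a cocircuit. A circuit is a minimal set contained in no basis, and a loop is a circuit of size one.

Two distinct elements lie on a common circuit if and only if they lie on a common cocircuit. This relation partitions $\cV$ into \textbf{components}, and $M$ is their direct sum. In particular, a set of full rank meets every component that is not a loop.

\paragraph{Contraction.}
For $\s$ contained in a basis, $M/\s$ is the matroid on $\cV$ with rank function $S\mapsto\rk(S\cup\s)-\rk(\s)$. With this convention, the elements of $\s$ become loops. Each component of $M/\s$ lies inside a component of $M$. The hyperplanes of $M/\s$ are the hyperplanes of $M$ containing $\s$. If $Q$ is a circuit containing a non-loop $a$, then $Q-a$ is a circuit of $M/a$.

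\paragraph{Kruskal's algorithm.}
Scan the elements by decreasing weight and keep those that increase the rank. For distinct weights, this returns the unique basis of maximum weight.

\section{Read-once models}
\label{sec:readonce}

In this section, we assume that the model is \textbf{read-once}: no sequence in $\cY$ repeats a token. After the renaming described above, this covers tabular models and position-dependent $n$-gram models. It also covers decoders that build a subset, a tree, a matching or a tour from scores on its elements.

\subsection{Characterization}

\paragraph{Kruskal models.}
Take a matroid $M$ and offsets $\beta\in\RR^V$. Let $b(\s,a)=\beta_a$ if adding $a$ to $\s$ increases the rank, and $b(\s,a)=-\infty$ otherwise. This is a unigram model masked by the matroid. We need slightly more freedom: when the remaining problem splits into components, the model may choose among them as it likes.

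\begin{definition}[Kruskal model]
\label{def:kruskal}
A read-once model is a Kruskal model if the following hold.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The token sets of the sequences in $\cY$ are the bases of a matroid $M$.
\item There is $\beta\in\RR^V$ such that, at every reachable prefix $\s$ of length less than $T$, the function $a\mapsto b(\s,a)-\beta_a\in\RR\cup\{-\infty\}$ is constant on each component of $M/\s$.
\end{enumerate}
\end{definition}

In particular, the tokens allowed at $\s$ form a union of non-loop components of $M/\s$. We can now state our main result.

\begin{theorem}[Existence of a loss is equivalent to low variance]
\label{thm:main}
For a read-once model, the following are equivalent.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The direction $\dd_{\w}(\y)$ is the gradient of a function of $\w\in\RR^V$.
\item $C(\w)\preceq F(\w)$ for all $\w$.
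\item There is $\beta\in\RR^V$ such that, for all $\w$, the vector $\phi(Y)$ has the law of the maximizer of $\langle\w+\beta+Z,\cdot\rangle$ over $\phi(\cY)$, where $Z_1,\dots,Z_V$ are i.i.d.\ Gumbel variables.
\item The model is a Kruskal model.
\end{enumerate}
When they hold, $C(\w)\preceq J(\w)\preceq F(\w)$ for all $\w$.
\end{theorem}
A proof is given in Appendices~\ref{proof:sufficiency}--\ref{proof:necessity}.

The main work is to derive (iv) from (i) or (ii). Sending $\w$ to infinity turns sampling into greedy decoding, and the leading term yields the matroid. The conditions on the masks and base logits require the next term of the expansion.

\paragraph{Sequences, matchings and tours.}
In the tabular setting with $T,V\ge2$, the exchange property fails, because the second parameter used by a sequence determines the first. We thus recover Proposition~5 of \citet{blondel2026}. The exchange property also fails for any family of two or more perfect matchings, or of two or more tours, since no two members differ in a single edge. No choice of masks or base logits gives such a decoder a loss. For each choice, moment matching is strictly noisier than teacher forcing at some $\w$ and in some direction.

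\paragraph{Subsets.}
Suppose that the token sets are all the subsets of size $T<V$. Every contraction by fewer than $T$ tokens has a single non-loop component. The only model with a loss is therefore the Plackett--Luce model, which samples without replacement from fixed weights. Any dependence of the odds of two remaining items on earlier choices, such as a diversity penalty, destroys both (i) and (ii).

\paragraph{Kruskal versus Prim.}
Prim's algorithm grows a spanning tree from a root, allowing only the edges that leave the current tree. With this mask and zero base logits, greedy decoding is exact for every $\w$. On a triangle, however, the first step allows two of the three edges of a single component. This model has no loss, while the one with Kruskal's mask does, even though greedy decoding returns the same tree for both whenever the weights are distinct.

\subsection{The associated loss function}
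\label{sec:loss}

For a Kruskal model with offsets $\beta$, we define
\[
L^\tied_{\w}(\y)\coloneqq
\EE_Z\Big[\max_{\y'\in\cY}\langle\w+\beta+Z,\phi(\y')\rangle\Big]-\langle\w+\beta,\phi(\y)\rangle .
\]

\begin{proposition}[Properties of the loss]
\label{prop:loss}
The loss $L^\tied_{\w}(\y)$ is convex in $\w$. Its gradient is $\dd_{\w}(\y)$ and is $1$-Lipschitz. For all $\y\in\cY$,
\[
0\le L^\tied_{\w}(\y)\le L^\ar_{\w}(\y).
\]
\end{proposition}
A proof is given in Appendix~\ref{proof:loss}.

The sampling loss of \citet{blondel2026} is an expected greedy loss with fresh noise at every prefix. For a masked unigram model, $L^\tied$ is also an expected greedy loss, but each token keeps the same noise throughout the sequence. Unlike $L^\ar$, it depends on $\y$ only through its token set, so it applies when the order of generation is not observed.

\paragraph{Related work.}
The link between matroids and exact greedy optimization is classical \citep{edmonds1971}, and \citet{helman1993} extended it to masks such as Prim's. The example above shows that Theorem~\ref{thm:main} describes a strictly smaller class. Our first step, which extracts a matroid from single swaps, is a variant of the description of matroid polytopes by their edges \citep{gelfand1987}.

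For masked unigram models, the implication (iv)$\Rightarrow$(iii) is due to \citet{yellott1977} for subsets and to \citet{paulus2020} for Kruskal's algorithm. \citet{struminsky2021} gave a general sufficient condition for such recursive Gumbel tricks, and reported that they could not fit Prim's algorithm into it. The implication (iii)$\Rightarrow$(i) is standard, and $L^\tied$ is a perturbed Fenchel--Young loss \citep{berthet2020}. Symmetry of the Jacobian is a familiar integrability condition for a single discrete choice \citep{mcfadden1981}. Our contribution is the converse implications and the equivalence with (ii).

The inequality $C\preceq F$ cannot be deduced from negative correlation, which fails both for Plackett--Luce subsets \citep{alexander1989} and for random minimum spanning trees \citep{lyons2006}. See \citet{tang2026} and \citet{gupta2026} for recent results on pairwise correlations in such trees. Our proof gets positive semidefiniteness from parallel classes, an idea that \citet{dughmi2011} used for the Hessian of the expected rank.

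\section{Language models with a logit bias}
\label{sec:lm}

In this section, tokens may repeat and all base logits are finite. The model \eqref{eq:model} is then a frozen language model with a trainable logit bias, a parameterization used for black-box adaptation \citep{cohen2026}. Moment matching compares the expected token counts of a generation with those of the reference. The base logits are defined on all finite sequences, and any finite sequence $\x$, including the empty one, can be a prompt.

\subsection{Finite lengths}
\label{sec:urn}

We call the model an \textbf{urn model} if
\[
b(\s,a)=f_a(\phi_a(\s))+\lambda(\s)
\]
for some real functions $f_1,\dots,f_V$ and $\lambda$. Up to a common shift, the logit of a token then depends only on how often that token has occurred. Presence and frequency penalties applied to a unigram model are examples. The choice $f_a(n)=\log(n+1)$ is P\'olya's urn.

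We call the model \textbf{nondegenerate} if changing the last token always changes the prediction:
\[
\pi_{\bm 0}(\cdot|\s a)\ne\pi_{\bm 0}(\cdot|\s a')\qquad\text{for all $\s$ and all $a\neq a'$}.
\]

\begin{theorem}[Language models that admit a loss]
\label{thm:urn}
For an urn model, $\dd_{\w}$ is the gradient of a convex nonnegative loss, for every prompt and every length. Conversely, if $V\ge3$ and the direction $\dd_{\w}$ of a nondegenerate model is a gradient for every prompt and every length, then the model is an urn model.
\end{theorem}
A proof is given in Appendix~\ref{proof:urn}.

Thus, under these assumptions, a loss fails to exist as soon as one token, in one context, changes the relative odds of two other tokens. Neither assumption can be dropped. If $V=2$, then $\mu$ depends only on $w_1-w_2$ and $\mu_1+\mu_2=T$, so $J$ is always symmetric. If the base logits depend only on the position, then moment matching coincides with teacher forcing.

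\subsection{Long-sequence limit}
\label{sec:bigram}

A loss may exist in the limit $T\to\infty$ without existing at every finite length. Consider a bigram model, whose base logits $b(k,a)$ depend only on the previous token $k$. Then $\mu(\w)/T$ converges to the stationary distribution $\nu(\w)$ of the chain. The limiting direction is $\nu(\w)$ minus the token frequencies of the data.

\begin{theorem}[Bigram models that admit a limiting loss]
\label{thm:bigram}
The following are equivalent.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The map $\nu$ is a gradient.
\item The Jacobian of $\nu$ is symmetric at one point.
\item The chain is reversible, that is, $b(k,a)=\Sigma(k,a)+\lambda(k)$ with $\Sigma$ symmetric.
\end{enumerate}
In this case, $\nu$ is the gradient of the convex function $\frac12\log\sum_{k,a}\exp(\Sigma(k,a)+w_k+w_a)$.
\end{theorem}
A proof is given in Appendix~\ref{proof:bigram}.

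\paragraph{Related work.}
The first half of Theorem~\ref{thm:urn} uses Rubin's embedding of urns in continuous time \citep{davis1990}. The potential in Theorem~\ref{thm:bigram} is, up to a logarithm, the Lyapunov function of the vertex-reinforced random walk \citep{pemantle1992}. Temporal difference learning, another stop gradient method, is also known to become a gradient method on reversible chains \citep{ollivier2018}. To our knowledge, the converse statements in both theorems are new.

\section{Limitations}

\subsubsection*{Variance vs.\ statistical efficiency}

The inequality $C\preceq F$ compares the noise of two updates. It does not say that moment matching gives the better estimator, since its curvature $J$ is smaller too. For ordered data drawn from the model, maximum likelihood remains asymptotically efficient. Moreover, Monte Carlo noise adds to the noise of the data: with $m$ samples per example, the total covariance is $(1+1/m)C$.

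\subsubsection*{Scope}

The equivalence between the two defects is specific to read-once models. P\'olya's urn has a loss, but at $\w=\bm 0$ its counts have variance of order $T^2$, while $F\preceq T\,\Id$. We do not classify degenerate language models, or models with arbitrary real-valued features.

\section{Conclusion}

We asked when the moment matching direction of an AR model is the gradient of a loss. For read-once models, this holds exactly for Kruskal models. These are also exactly the read-once models on which moment matching is never noisier than teacher forcing. With repeated tokens, the corresponding classes are urn models at finite lengths and, among bigram models, reversible chains in the limit.

For text, these results extend the negative conclusion of \citet{blondel2026}: the obstruction is already present when only a logit bias is trained. For subsets and spanning trees, the right mask removes both defects and yields a smooth convex loss.

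\newpage
\appendix
\section*{Appendix}
\section{Proofs}

\paragraph{Conditioning on the first token.}
Let $\cA$ be the set of tokens allowed at the empty prefix and let $\pi$ be the law of $Y_1$. For $a\in\cA$, the \textbf{child model} at $a$ has base logits $(\s,k)\mapsto b(a\s,k)$ and length $T-1$. We mark its quantities with a superscript $a$, and set $m_a\coloneqq\EE[\phi(Y)|Y_1=a]=e_a+\mu^a$. The last $T-1$ terms of $g_{\w}(Y)$ have mean zero given $Y_1$, so the law of total covariance gives
\begin{equation}
\begin{aligned}
C&=\Cov(m_{Y_1})+\textstyle\sum_{a\in\cA}\pi_aC^a,\\
J&=\Cov(m_{Y_1},e_{Y_1})+\textstyle\sum_{a\in\cA}\pi_aJ^a,\\
F&=\Cov(e_{Y_1})+\textstyle\sum_{a\in\cA}\pi_aF^a.
\end{aligned}
\label{eq:first}
\end{equation}
Iterating the last line, we get for all $h\in\RR^V$
\begin{equation}
h^\top Fh=\sum_k\mu_kh_k^2-\EE\sum_{t=1}^T\langle\pi_{\w}(\cdot|Y_{<t}),h\rangle^2 .
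\label{eq:fisher}
\end{equation}

\subsection{Properties of Kruskal models (Proof of Theorem~\ref{thm:main}, first part)}
\label{proof:sufficiency}

\paragraph{From (iv) to (iii).}
Let $z_k\coloneqq e^{w_k+\beta_k}$ and $z(S)\coloneqq\sum_{k\in S}z_k$. With $\gamma$ denoting Euler's constant, the clocks $X_k\coloneqq e^{-(w_k+\beta_k+Z_k+\gamma)}$ are independent exponential variables with rates $z_k$. The maximizer in (iii) is the basis $B_M$ that Kruskal's algorithm finds by scanning the clocks in increasing order.

Fix a non-loop component $K$. The first clock of $K$ is that of $a$ with probability $z_a/z(K)$, and in that case $B_M=B_{M/a}+a$. The basis $B_{M/a}$ depends only on the order of the clocks within $K-a$ and within $\cV\setminus K$. By memorylessness, the conditioning does not change the joint law of these two orders. So $B_M$ can be sampled by drawing $a\in K$ proportionally to $z_a$ and adding a fresh copy of $B_{M/a}$.

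By Definition~\ref{def:kruskal}, $\pi$ is a mixture over $K$ of these laws for $a$, and the child at $a$ is a Kruskal model for $M/a$ with the same $\beta$. Induction on $T$ gives (iii).

\paragraph{From (iii) to (i).}
The function $\w\mapsto\max_{\y'\in\cY}\langle\w+\beta+Z,\phi(\y')\rangle$ is Lipschitz, uniformly in $Z$. At each $\w$ it is almost surely differentiable, and its gradient is the maximizing vector. By dominated convergence, its expectation has gradient $\mu(\w)$.

\paragraph{From (iv) to $C\preceq J\preceq F$, and hence to (ii).}
Let $U_1,\dots,U_T$ be the elements kept by Kruskal's algorithm, in order. The layers $\Lambda_t\coloneqq\cl(U_{\le t})\setminus\cl(U_{<t})$ partition the non-loops. By memorylessness, an ordered basis $u$ has probability
\[
\PP(U=u)=\prod_{t=1}^T\frac{z_{u_t}}{z(\cV\setminus\cl(u_{<t}))}.
\]
The ordered bases with given layers are exactly the elements of $\Lambda_1\times\dots\times\Lambda_T$, and the denominators depend only on the layers. Given the layers, $U_t$ is therefore distributed on $\Lambda_t$ proportionally to $z$.

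For a non-loop $a$, the rank function of $M/a$ is $\rk(S)-\mathbf 1\{a\in\cl(S)\}$. Along the scan, its increments equal those of $\rk$, except at the moment when $a$ enters the closure. Hence $B_{M/a}=B_M-U_t$ when $a\in\Lambda_t$. Let $(\Pi h)_a$ be the $z$-weighted average of $h$ over the random layer containing $a$. We have shown that, for $a\in\cA$,
\[
\langle m_a,h\rangle=\langle\mu,h\rangle+h_a-\EE[(\Pi h)_a].
\]

Each layer is a rank-one set of non-loops in a contraction of $M$, so it lies in a single component of $M$. On that component, $\pi$ is either zero or proportional to $z$. Thus $\Pi$ is a conditional expectation in $L^2(\pi)$, and in particular an orthogonal projection. The operator $G\coloneqq\Id-\EE[\Pi]$ is then self-adjoint on $L^2(\pi)$, has its spectrum in $[0,1]$, and vanishes on constants. Evaluated at $h$, the first terms of the three lines of \eqref{eq:first} are
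\[
\|Gh\|_\pi^2\le\langle h,Gh\rangle_\pi\le\Var_\pi(h).
\]
The remaining terms are ordered in the same way by induction on $T$. \qed

\subsection{Recovering the matroid (Proof of Theorem~\ref{thm:main}, second part)}
\label{proof:matroid}

\begin{lemma}
\label{lem:matroid}
Suppose that a read-once model satisfies (i) or (ii). Then its token sets are the bases of a matroid $M$, and $\cV\setminus\cA$ is a flat. For $a\in\cA$, the child at $a$ satisfies the same hypothesis, and its token sets are the bases of $M/a$.
\end{lemma}

Let $\cB$ be the family of token sets. For a total order $\sigma$ on $\cV$, let $\y_\sigma$ be the sequence obtained by always emitting the first allowed token, and let $B_\sigma$ be its token set. Since the model is read-once, each $\y\in\cY$ equals $\y_\sigma$ for any order that starts with $y_1,\dots,y_T$.

\paragraph{Adjacent swaps.}
Suppose that $i$ immediately precedes $j$ in $\sigma$, and let $\sigma'$ swap them. We claim that
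\begin{equation}
B_{\sigma'}=B_\sigma\quad\text{or}\quad B_{\sigma'}=B_\sigma-i+j.
\label{eq:swap}
\end{equation}
The two sequences agree unless they reach a prefix $\s$ at which $i$ and $j$ are the first two allowed tokens. Suppose that they do. Take a vector $\w$ that is strictly decreasing along $\sigma$, except that $w_i=w_j$, and scale it to infinity. Once $i$ or $j$ has been emitted, no further tie can occur. Therefore
\[
p_{\w}\to\theta\,\delta_{\y_\sigma}+(1-\theta)\,\delta_{\y_{\sigma'}},
\qquad
\theta\coloneqq\frac{e^{b(\s,i)}}{e^{b(\s,i)}+e^{b(\s,j)}}\in(0,1).
\]
Let $u\coloneqq e_i-e_j$ and $v\coloneqq\phi(\y_\sigma)-\phi(\y_{\sigma'})$. The vectors $g_{\w}(\y_\sigma)$ and $g_{\w}(\y_{\sigma'})$ converge to $(1-\theta)u$ and $-\theta u$, so
\[
(C,J,F)\to\theta(1-\theta)\,(vv^\top,\ vu^\top,\ uu^\top).
\]
Symmetry of $vu^\top$ forces $v$ to be a multiple of $u$, and so does $vv^\top\preceq uu^\top$. Since $i\in B_\sigma$, we have $v_i\in\{0,1\}$. Hence $v\in\{0,u\}$, which is \eqref{eq:swap}.

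\paragraph{Greedy decoding is exact.}
Suppose that $\sigma$ lists the tokens by nonincreasing weight. Any order can be turned into $\sigma$ by adjacent swaps, each of which moves a token ahead of one of no larger weight. By \eqref{eq:swap}, no such swap decreases the weight of the output. So $B_\sigma$ has maximum weight in $\cB$. In particular, any order that starts with the elements of some $B\in\cB$ outputs $B$.

\paragraph{Exchange property.}
Let $B,B'\in\cB$ and $i\in B\setminus B'$. List $B-i$, then $i$, then $B'\setminus B$, then the rest. The output is $B$. Now move $i$ past the elements of $B'\setminus B$, one at a time. The final output maximizes the size of its intersection with $(B\cup B')-i$. This size is $T$ for $B'$ and $T-1$ for $B$, so the output must change along the way. By \eqref{eq:swap}, the first change gives $B-i+j\in\cB$ with $j\in B'\setminus B$. Thus $\cB$ is a matroid.

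\paragraph{The masked tokens form a flat.}
Let $a\in\cA$. List $\cV\setminus\cA$, then $a$, then the rest. The output $B$ contains $a$ and maximizes $|B\setminus\cA|$, so $\cl(B\setminus\cA)=\cl(\cV\setminus\cA)$. Since $B$ is a basis, $a$ is outside this closure.

\paragraph{Children.}
A basis $B$ containing $a\in\cA$ is output by an order that starts with $a$ and then $B-a$, and the resulting sequence starts with $a$. So the token sets of the child are the bases of $M/a$. The child does not depend on $w_a$. By \eqref{eq:first}, $(C,J,F)\to(C^a,J^a,F^a)$ as $w_a\to\infty$. Both hypotheses pass to the limit. \qed

\subsection{Recovering the base logits (Proof of Theorem~\ref{thm:main}, third part)}
\label{proof:necessity}

We show that each of (i) and (ii) implies (iv), by induction on $T$. For $T=1$, take $\beta$ equal to the base logits on $\cA$. Let $T\ge2$. By Lemma~\ref{lem:matroid} and the induction hypothesis, the child at each $a\in\cA$ is a Kruskal model for $M/a$, with some offsets $\beta^a$. Write $c_k\coloneqq e^{b(\emptyset,k)}$, so that $c_k>0$ exactly on $\cA$.

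\begin{lemma}
\label{lem:odds}
Let $H$ be a hyperplane of $M$ that meets $\cA$, and let $i\ne j$ lie outside $H$. Then the numbers
\[
r_a\coloneqq\frac{e^{\beta^a_i}}{e^{\beta^a_i}+e^{\beta^a_j}},\qquad a\in\cA\cap H,
\]
have a common value $r$, and $c_i=r(c_i+c_j)$.
\end{lemma}

\paragraph{Setup.}
Let $D\coloneqq\cV\setminus H$. Fix positive numbers $(\xi_k)_{k\in H}$, and set
\[
e^{w_k}=\xi_k/\eps\ \text{ on } H,\qquad
e^{w_i}=e^{w_j}=1,\qquad
e^{w_k}=\eps^2\ \text{ on } D\setminus\{i,j\}.
\]
We let $\eps\to0$. At a prefix where some token of $H$ is allowed, the next token is in $D$ with probability $O(\eps)$. The empty prefix is of this kind. At a nonempty prefix $\s$, the allowed tokens form a union of non-loop components of $M/\s$. This has three consequences.
\begin{enumerate}[label=(\arabic*),itemsep=2pt]
\item The set $H+i$ has full rank, so one of its tokens is always allowed. Tokens of $D\setminus\{i,j\}$ thus have probability $O(\eps^2)$ at every prefix.
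\item If $\s$ meets $D$, then $H$ has full rank in $M/\s$, so a token of $H$ is allowed.
\item If $\s\subseteq H$ starts with $a$, then $D$ is a cocircuit of $M/\s$ and lies in one component. So $i$ and $j$ are either both masked, or both allowed with odds $r_a:(1-r_a)$. If moreover no token of $H$ is allowed, then $D$ is the allowed set and is itself a component. Its complement is a hyperplane, so it has rank one in $M/\s$. No continuation of $\s$ then contains both $i$ and $j$.
\end{enumerate}
By (2) and (3), a sequence containing both $i$ and $j$ emits each of them at a prefix where a token of $H$ is allowed. Hence $\PP(i,j\in Y)=O(\eps^2)$. Every basis meets $D$. So, outside an event of probability $O(\eps^2)$, the sequence $Y$ contains exactly one token of $D$, which is $i$ or $j$.

Define
\[
\Xi\coloneqq\sum_{k\in H}c_k\xi_k,\qquad
\alpha_a\coloneqq\frac{c_a\xi_a}{\Xi},\qquad
\bar r\coloneqq\sum_{a\in\cA\cap H}\alpha_ar_a,\qquad
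\eta\coloneqq\frac{c_i-\bar r(c_i+c_j)}{\Xi}.
\]
Up to $O(\eps^2)$, we have $\pi_i=\eps c_i/\Xi$, $\pi_j=\eps c_j/\Xi$, and $\pi_a=\alpha_a(1-\eps(c_i+c_j)/\Xi)$ for $a\in\cA\cap H$. For such $a$, fact (3) gives $\mu^a_i=r_a+O(\eps^2)$. Therefore
\begin{equation}
\mu_i=\bar r+\eta\eps+O(\eps^2),\qquad \mu_i+\mu_j=1+O(\eps^2).
\label{eq:expansion}
\end{equation}

\paragraph{Proof of Lemma~\ref{lem:odds} under (i).}
The matrices $J$ and $J^a$ are symmetric. By \eqref{eq:first}, so is $S\coloneqq\Cov(m_{Y_1},e_{Y_1})$, whose entries are
\[
S_{kl}=\PP(k\in Y,\ Y_1=l)-\mu_k\pi_l .
\]
If $c_i=c_j=0$, then $0=S_{ai}=S_{ia}=\pi_a(\mu^a_i-\mu_i)$ for $a\in\cA\cap H$. Letting $\eps\to0$ gives $r_a=\bar r$, and the second claim is trivial.

Otherwise, $S_{ij}=S_{ji}$ gives $\mu_i\pi_j=\mu_j\pi_i+O(\eps^2)$. The terms of order $\eps$ yield $\bar r=c_i/(c_i+c_j)$. This holds for every $\xi$. Letting $\alpha$ concentrate on $a$ gives $r_a=c_i/(c_i+c_j)$.

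\paragraph{Proof of Lemma~\ref{lem:odds} under (ii).}
Fix $\delta\in\RR$ and let $h\coloneqq e_i-(\bar r-\delta)(e_i+e_j)$. By \eqref{eq:expansion}, $\langle\mu,h\rangle=\delta+\eta\eps+O(\eps^2)$. Since $\PP(i,j\in Y)=O(\eps^2)$,
\[
h^\top Ch=\sum_k\mu_kh_k^2-\langle\mu,h\rangle^2+O(\eps^2).
\]
Comparing with \eqref{eq:fisher}, hypothesis (ii) gives
\begin{equation}
\EE\sum_{t=1}^T\langle\pi_{\w}(\cdot|Y_{<t}),h\rangle^2\le\delta^2+2\eta\delta\eps+O(\eps^2).
\label{eq:upper}
\end{equation}
For $a\in\cA\cap H$, consider the event that $Y$ starts with $a$ and stays in $H$ for as long as a token of $H$ is allowed. It has probability at least $\alpha_a(1-\kappa\eps)$, for a constant $\kappa$ independent of $\delta$. Since $\rk(H)=T-1$, on this event $Y$ reaches a prefix $\s\subseteq H$ of length less than $T$ where no token of $H$ is allowed. There, (1) and (3) give $\langle\pi_{\w}(\cdot|\s),h\rangle=r_a-\bar r+\delta+O(\eps^2)$. The left side of \eqref{eq:upper} is thus at least
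\[
(1-\kappa\eps)\Big(\delta^2+\sum_{a\in\cA\cap H}\alpha_a(r_a-\bar r)^2\Big)-O(\eps^2).
\]
The terms of order one force $r_a=\bar r$ for all $a\in\cA\cap H$. The terms of order $\eps$ then give $-\kappa\delta^2\le2\eta\delta$. This holds for every real $\delta$, so $\eta=0$. The lemma is proved.

\paragraph{Components of a child.}
Let $a\in\cA$ and let $i\ne j$ lie in one component of $M/a$. They lie on a cocircuit of $M/a$, whose complement is a hyperplane of $M$ containing $a$. Lemma~\ref{lem:odds} gives
\begin{equation}
c_ie^{-\beta^a_i}=c_je^{-\beta^a_j}.
\label{eq:odds}
\end{equation}

\paragraph{The set $\cA$ is a union of components.}
Let $Q$ be a circuit containing some $a\in\cA$. Since $a\in\cl(Q-a)$ and $\cV\setminus\cA$ is a flat, $Q-a$ contains some $i\in\cA$. The set $Q-a$ is a circuit of $M/a$, so \eqref{eq:odds} gives $c_j>0$ for all $j\in Q-a$. Hence $Q\subseteq\cA$.

\paragraph{Components outside $\cA$.}
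Let $i\neq j$ lie in a component of $M$ disjoint from $\cA$. A cocircuit containing both lies in that component, so its complement contains $\cA$. By Lemma~\ref{lem:odds}, $\beta^a_i-\beta^a_j$ does not depend on $a\in\cA$.

\paragraph{Conclusion.}
Fix $a_0\in\cA$. Set $\beta_k\coloneqq\log c_k$ on $\cA$ and $\beta_k\coloneqq\beta_k^{a_0}$ elsewhere. At the empty prefix, $b-\beta$ equals $0$ on $\cA$ and $-\infty$ elsewhere, so it is constant on each component of $M$.

For $a\in\cA$, the vector $\beta^a-\beta$ is constant on each component of $M/a$. This follows from \eqref{eq:odds} for components inside $\cA$, and from the previous paragraph for the others. If $\s$ starts with $a$, each component of $M/\s$ lies in a component of $M/a$. Hence
\[
b(\s,\cdot)-\beta=(b(\s,\cdot)-\beta^a)+(\beta^a-\beta)
\]
is constant on each component of $M/\s$. The model is a Kruskal model. \qed

\subsection{Properties of the loss (Proof of Proposition~\ref{prop:loss})}
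\label{proof:loss}

The loss is an expectation of maxima of affine functions, so it is convex. Its gradient was computed in Appendix~\ref{proof:sufficiency}. By Theorem~\ref{thm:main} and \eqref{eq:fisher}, its Hessian satisfies $J\preceq F\preceq\diag(\mu)\preceq\Id$. Taking $\y'=\y$ and using $\EE[Z]=0$ shows that it is nonnegative.

For the upper bound, let $\theta\coloneqq\w+\beta$, and let $A_M$ be the expected maximum of the $(\theta+Z)$-weight over the bases of $M$. Let $a\in\cA$ lie in the component $K$. Every basis $B$ contains some $j\in K$ such that $B-j$ is a basis of $M/a$. Indeed, take $j=a$ if $a\in B$, and otherwise any $j\neq a$ on the circuit contained in $B+a$. Therefore
\[
A_M-A_{M/a}\le\EE\max_{j\in K}(\theta_j+Z_j)=\log\sum_{j\in K}e^{\theta_j}\le\theta_a-\log\pi_a ,
\]
where the last step uses that $\pi$ is proportional to $e^\theta$ on $K$. Summing this inequality along $\y$ gives $A_M\le\langle\theta,\phi(\y)\rangle+L^\ar_{\w}(\y)$. \qed

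\subsection{Urn models (Proof of Theorem~\ref{thm:urn})}
\label{proof:urn}

\paragraph{Urn models have a loss.}
A prompt only shifts the arguments of the functions $f_a$, so we may take it empty. Let $X_{a,m}$ be i.i.d.\ standard exponential variables and $\Gamma_{a,n}\coloneqq\sum_{m=0}^{n-1}e^{-f_a(m)}X_{a,m}$. Emit the token $a$ for the $n$-th time at time $e^{-w_a}\Gamma_{a,n}$. By memorylessness, the first $T$ emissions have law $p_{\w}$. They correspond to the $T$ largest of the scores $w_a-\log\Gamma_{a,n}$, for $a\in\cV$ and $1\le n\le T$. These scores are integrable and almost surely distinct.

Let $A(\w)$ be the expected sum of the $T$ largest scores. It is convex, and $\nabla A=\mu$ by dominated convergence. The function
\[
A(\w)-\sum_{a\in\cV}\sum_{n=1}^{\phi_a(\y)}\big(w_a-\EE\log\Gamma_{a,n}\big)
\]
is convex and nonnegative, and its gradient is $\dd_{\w}(\y)$.

\paragraph{The closedness condition.}
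We turn to the converse. Let $N_{\s}\coloneqq\sum_ae^{b(\s,a)+w_a}$. For a prompt $\x$, the mean counts at lengths $m+1$ and $m$ differ by $\sum_{|\s|=m}p_{\w}(\s|\x)\nabla\log N_{\x\s}$. This field is a gradient, so its exterior derivative vanishes:
\begin{equation}
\sum_{|\s|=m}\mathrm dp_{\w}(\s|\x)\wedge\mathrm d\log N_{\x\s}=0 .
\label{eq:closed}
\end{equation}
For each $\x$, we use the coordinates $u_a\coloneqq e^{b(\x,a)+w_a}$ and restrict \eqref{eq:closed} to the simplex $\sum_au_a=1$. Each $N_{\x\s}$ is a linear form in $u$ with positive coefficients, so the identity also holds on the faces of the simplex.

The reciprocals of pairwise non-proportional linear forms are linearly independent on the simplex. Indeed, a linear relation between them extends to the affine hull. There, each nonconstant reciprocal has a pole on its own hyperplane, and at most one reciprocal is constant.

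\paragraph{A token only changes its own logit.}
For $m=1$, \eqref{eq:closed} reads
\[
\sum_{a\in\cV}\frac{\mathrm du_a\wedge\mathrm dN_{\x a}}{N_{\x a}}=0 .
\]
The numerators are constant $2$-forms. By nondegeneracy, the denominators are pairwise non-proportional. So each numerator vanishes, and $N_{\x a}$ is a linear combination of $\sum_ku_k$ and $u_a$. This holds for every $\x$. After subtracting a suitable shift $\lambda(\s)$ from each $b(\s,\cdot)$, we may thus assume that
\[
b(\s a,\cdot)=b(\s,\cdot)+\Delta(\s,a)\,e_a
\]
for some real numbers $\Delta(\s,a)$.

It remains to prove that, for every $n\ge0$,
\begin{equation}
\Delta(\x ka^n,a)=\Delta(\x a^n,a)\qquad\text{for all $\x$ and all $k\ne a$.}
\label{eq:delete}
\end{equation}
Indeed, deleting the tokens other than $a$ from right to left then gives $\Delta(\s,a)=\Delta(a^{\phi_a(\s)},a)$. Summing over the occurrences of $a$ gives $b(\s,a)=b(a^{\phi_a(\s)},a)$, which is an urn model.

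\paragraph{Comparison with an urn.}
Suppose that \eqref{eq:delete} holds for all exponents smaller than $n$. Fix $\x$, and define an urn model after this prompt by $\tilde b(\x\s,a)\coloneqq b(\x a^{\phi_a(\s)},a)$.

The deletion argument shows that $b(\x\s,a)=\tilde b(\x\s,a)$ whenever $\phi_a(\s)\le n$. Equality is trivial when $\s$ is a power of $a$. It also holds for $\s=a^lka^{n+1-l}$ with $k\neq a$ and $l\geq1$. This is immediate for $l=n+1$, and for $l\le n$ the last increment is covered by \eqref{eq:delete} with exponent $n-l$.

The two models therefore agree for $|\s|\le n+1$, and so give the same probabilities to sequences of length $n+2$. For $|\s|=n+2$, they can differ only at $\s=ka^{n+1}$ with $k\neq a$, and only in the logit of $a$. Write $N_{ka}$ and $\tilde N_{ka}$ for their normalizers at this prefix. Both models satisfy \eqref{eq:closed} with $m=n+2$. Subtracting, we obtain
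\begin{equation}
\sum_{k\ne a}\mathrm dp_{\w}(ka^{n+1}|\x)\wedge\mathrm d\log(N_{ka}/\tilde N_{ka})=0 ,
\label{eq:difference}
\end{equation}
where the sum is over ordered pairs.

\paragraph{Computing the terms.}
Let
\[
\rho_a(m)\coloneqq e^{b(\x a^m,a)-b(\x,a)},\qquad
\rho_a\coloneqq\rho_a(n+1),\qquad
\rho'_{ka}\coloneqq e^{b(\x ka^{n+1},a)-b(\x,a)}.
\]
Since $b(\x ka^n,a)=b(\x a^n,a)$, our goal \eqref{eq:delete} is $\rho'_{ka}=\rho_a$. Set $\delta_k\coloneqq\rho_k(1)-1$ and $v_{ka}\coloneqq(1-u_a+\delta_ku_k)/u_a$. Then
\[
p_{\w}(ka^{n+1}|\x)=u_k\prod_{m=0}^n\frac{\rho_a(m)}{\rho_a(m)+v_{ka}},\qquad
N_{ka}=u_a(\rho'_{ka}+v_{ka}),\qquad
\tilde N_{ka}=u_a(\rho_a+v_{ka}).
\]
We have $\rho_a(0)=1$ and $\mathrm du_k\wedge\mathrm dv_{ka}=-u_a^{-1}(1+v_{ka})\,\mathrm du_k\wedge\mathrm du_a$. The $(k,a)$ term of \eqref{eq:difference} is thus $W_{ka}\,\mathrm du_k\wedge\mathrm du_a$, where
\[
W_{ka}\coloneqq\Big(\frac1{\tilde N_{ka}}-\frac1{N_{ka}}\Big)\prod_{m=1}^n\frac{\rho_a(m)}{\rho_a(m)+v_{ka}} .
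\]
Take any three tokens, label them $1,2,3$, and restrict to the triangle that they span. Terms involving other tokens vanish there, and $\mathrm du_1\wedge\mathrm du_2=\mathrm du_2\wedge\mathrm du_3=\mathrm du_3\wedge\mathrm du_1$. Hence
\begin{equation}
W_{12}+W_{23}+W_{31}=W_{21}+W_{32}+W_{13}.
\label{eq:cyclic}
\end{equation}
Each of the $n+1$ factors of $W_{ka}$ is $O(u_a)$. At the vertex $u=e_3$, only $W_{13}$ and $W_{23}$ survive, and $W_{k3}=1/\rho_3-1/\rho'_{k3}$. So $\rho'_{13}=\rho'_{23}$. By symmetry, $\rho'_a\coloneqq\rho'_{ka}$ does not depend on $k$.

\paragraph{The case $n\ge1$.}
We can write $W_{k3}=(\rho'_3-\rho_3)\Psi(v_{k3})/u_3$, where
\[
\Psi(v)\coloneqq\frac{1}{(\rho_3+v)(\rho'_3+v)}\prod_{m=1}^n\frac{\rho_3(m)}{\rho_3(m)+v},\qquad\Psi'(0)<0 .
\]
The other four terms of \eqref{eq:cyclic} vanish to second order at $e_3$. The terms of first order give
\[
(\rho'_3-\rho_3)\,\Psi'(0)\,(\delta_1u_1-\delta_2u_2)\equiv0 .
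\]
Nondegeneracy at $\x$ excludes $\delta_1=\delta_2=0$. Hence $\rho'_3=\rho_3$.

\paragraph{The case $n=0$.}
Here $\tilde N_{ka}=\tilde N_{ak}$, so \eqref{eq:cyclic} becomes
\[
\frac1{N_{12}}+\frac1{N_{23}}+\frac1{N_{31}}=\frac1{N_{21}}+\frac1{N_{32}}+\frac1{N_{13}} .
\]
By linear independence and positivity, $N_{12}$ is proportional to one of the forms on the right. The coefficient vectors are
\[
N_{12}:(\rho_1,\rho'_2,1),\qquad
N_{21}:(\rho'_1,\rho_2,1),\qquad
N_{32}:(1,\rho'_2,\rho_3),\qquad
N_{13}:(\rho_1,1,\rho'_3).
\]
Each of the last three shares a coordinate with the first, so proportionality implies equality. The equality $N_{12}=N_{32}$ gives $\rho_1=\rho_3=1$, which contradicts nondegeneracy at $\x$. The equality $N_{12}=N_{13}$ gives $\rho'_2=\rho'_3=1$, which contradicts nondegeneracy at $\x1$. Hence $N_{12}=N_{21}$, and $\rho'_2=\rho_2$.

In both cases the labels were arbitrary, so \eqref{eq:delete} holds for $n$. \qed

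\subsection{Bigram models (Proof of Theorem~\ref{thm:bigram})}
\label{proof:bigram}

Under (iii), the chain is reversible with respect to $\nu_k\propto\sum_ae^{\Sigma(k,a)+w_k+w_a}$. This distribution is the gradient of the stated function, which gives (i). Clearly (i) implies (ii).

Suppose that (ii) holds at $\w$. Let $P$ be the transition matrix at $\w$, and let $P^*$ be its adjoint in $L^2(\nu)$. Moving $\w$ in the direction $h$ changes $P_{ka}$ at the rate $P_{ka}(h_a-(Ph)_k)$. Write the rate of change of $\nu_a$ as $\nu_a(Gh)_a$, so that $Gh$ has mean zero under $\nu$. Differentiating $\nu P=\nu$ gives
\[
(\Id-P^*)G=\Id-P^*P .
\]
Symmetry of the Jacobian means that $G$ is self-adjoint in $L^2(\nu)$. Then $(\Id-P^*)G(\Id-P)=(\Id-P^*P)(\Id-P)$ is self-adjoint too. Equating this operator with its adjoint and expanding, we get
\[
P-P^*=P^*(P-P^*)P .
\]
Iterating gives $P-P^*=(P^*)^n(P-P^*)P^n$ for all $n$. Since $P$ has positive entries, $P^nh$ converges to a constant for every $h$. The operator $P-P^*$ vanishes on constants, and $(P^*)^n$ is bounded. Hence $P=P^*$.

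Thus $\nu_kP_{ka}$ is symmetric in $(k,a)$. So is $\Sigma(k,a)\coloneqq\log(\nu_kP_{ka})-w_k-w_a$, which differs from $b(k,a)$ by a function of $k$ alone. This is (iii). \qed

\end{document}
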